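# How many DC inequalities does Lagrange-type duality need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Finitely many DC inequalities on $\mathbb{R}^n$ can be merged into one by taking their maximum, but Harada and Kuroiwa showed that this may destroy their constraint qualification for Lagrange-type duality. We ask whether another reformulation in the same variables can reduce the number of inequalities and keep the duality, that is, keep it for all DC objective functions, with multipliers for every linearization at a feasible point. In general no reduction is possible. For all $n\ge2$ and $m\ge1$, we construct a compact subset of $\mathbb{R}^n$ which is described by $m$ DC inequalities satisfying the constraint qualification, while the duality fails for every description by fewer. For $m=n$, a set defined by linear and quadratic inequalities has this property. One inequality does suffice if all linearizations satisfy Slater's condition, or if $n=1$ and some description has the duality.

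**MSC:** 90C26; 49N15; 26B25

**Keywords:** DC programming; Lagrange-type duality; Farkas-Minkowski property; equivalent inequality systems

## 1 Introduction

Whether a convex program has Lagrange multipliers depends on the inequalities chosen to describe its feasible set. A consistent system $\{h_i\le0,\ i=1,\dots,m\}$ of convex functions $h_i:\mathbb{R}^n\to\mathbb{R}$ gives Lagrange duality for all real-valued convex objective functions exactly when it has the Farkas-Minkowski property (FM), which means that

$$\operatorname{cone}\operatorname{co}\bigcup_{i=1}^m\operatorname{epi}h_i^*+\{0\}\times[0,+\infty) \tag{1}$$

is closed; see [1]. The number of inequalities plays no role here, since FM passes to the single inequality $\max_i h_i\le0$.

Now consider the DC (difference of convex) problem

$$\begin{aligned}&\text{minimize } f_0(x)-g_0(x)\\&\text{subject to } f_i(x)-g_i(x)\le0,\quad i=1,\dots,m,\end{aligned}\tag{P}$$

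with convex $f_i,g_i:\mathbb{R}^n\to\mathbb{R}$. Duality theorems for (P) were obtained in [2, 3] by linearizing the functions $g_i$, and the constraint qualification of [3] asks that the linearized systems have FM. The constraints are equivalent to $F-G\le0$, where

$$F=\max_i\Big\{f_i+\sum_{j\ne i}g_j\Big\},\qquad G=\sum_j g_j. \tag{2}$$

Harada and Kuroiwa [4] discovered that the constraint qualification can be gained or lost in passing to (2), and they also treated the merging of only some of the constraints. In related work, Pang, Razaviyayn and Alvarado [5] used a pointwise Slater condition for a DC constraint and discussed how stationarity depends on the formulation.

The examples in [4] concern the particular formula (2). They leave open whether a better way of merging always preserves the duality. One might at least expect a bound depending only on $n$, as in the Bröcker-Scheiderer theorem, by which $n(n+1)/2$ polynomial inequalities describe any basic closed semialgebraic subset of $\mathbb{R}^n$; see [6]. To our knowledge, this question has not been studied.

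Our purpose is to answer it. We consider all finite DC descriptions of a set and count the inequalities in the shortest one that satisfies the constraint qualification. On the line this number is one whenever it is finite. In every higher dimension it takes every positive integer value. The main idea is that, at a cusp of the feasible set, duality forces an active constraint to be strictly monotone in a direction across the cusp. This constraint is then inactive at smaller cusps inside the first, so each level of nesting costs one more inequality.

Section 2 fixes the terminology. Section 3 contains the lower bounds, the two cases in which one inequality suffices, and examples. Section 4 is a summary, and the lemmas are proved in the Appendix.

## 2 Notations and preliminaries

We write $|\cdot|$ for the Euclidean norm, and $f^*$, $\partial f$, $f'(x;d)$ for the conjugate, subdifferential and directional derivative of a convex function $f$. The normal cone of a convex set $C$ at $x$ is $N_C(x)$. The tangent cone $T_S(x)$ of a set $S$ consists of all limits of $(x_k-x)/t_k$ with $x_k\in S$ and $t_k\downarrow0$.

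A *description* of a nonempty set $S\subseteq\mathbb{R}^n$ is a system $\{\varphi_i\le0,\ i=1,\dots,m\}$ with $m\ge 1$ and solution set $S$, together with decompositions $\varphi_i=f_i-g_i$ into real-valued convex functions on $\mathbb{R}^n$. For $\hat x\in S$, put $I(\hat x)=\{i\mid\varphi_i(\hat x)=0\}$. This set is nonempty at boundary points, and $I(x)\subseteq I(\hat x)$ for $x\in S$ near $\hat x$. Since convex functions are locally Lipschitz,

$$f_i'(\hat x;d)\le g_i'(\hat x;d)\qquad(i\in I(\hat x),\ d\in T_S(\hat x)). \tag{3}$$

The *linearization* at $\hat x\in S$ with $y=(y_i)\in\prod_i\partial g_i(\hat x)$ is the convex system $\{h_i\le0,\ i=1,\dots,m\}$, where

$$h_i(x)=f_i(x)-\langle x,y_i\rangle+g_i^*(y_i)=f_i(x)-g_i(\hat x)-\langle y_i,x-\hat x\rangle .$$

Its solution set is denoted by $S(y)$. We have $h_i\ge\varphi_i$ with equality at $\hat x$, so $\hat x\in S(y)\subseteq S$.

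A description is *qualified* if all its linearizations have FM. It is *strictly qualified* if every linearization has a Slater point, that is, a point where all $h_i$ are negative. Let $q(S)$ be the least number of inequalities in a qualified description of $S$, with $q(S)=+\infty$ if there is none.

We use standard convex analysis from [7]. In particular, by [7, Theorem 28.2], a convex program on $\mathbb{R}^n$ with real-valued data, finitely many inequality constraints and finite value has Lagrange multipliers if some feasible point satisfies all non-affine constraints strictly.

A function is *locally semiconvex* if, near each point, it becomes convex on adding a multiple of $|x|^2$. Equivalently, it is locally the supremum of a family of functions bounded in the $C^2$ norm. Hence this class is preserved by sums, by multiplication by nonnegative smooth functions, and by smooth changes of variables.

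## 3 Main results

We first recall the duality theorem in question. For a description of $S$, put $D_0=\bigcup_{x\in S}\partial g_0(x)$ and $D=\bigcup_{x\in S}\prod_{i=1}^m\partial g_i(x)$. These are the smallest index sets allowed in [4].

**Theorem 1** (Harada, Kuroiwa [3]; see [4, Theorem 2]) *If the description is qualified, then for all convex $f_0,g_0:\mathbb{R}^n\to\mathbb{R}$,*

$$\inf_{S}(f_0-g_0)=\inf_{(y_0,y)\in D_0\times D}\ \max_{\lambda_i\ge0}\ \inf_{x\in\mathbb{R}^n}\Big\{f_0(x)-\langle x,y_0\rangle+g_0^*(y_0)+\sum_{i=1}^m\lambda_ih_i(x)\Big\}. \tag{4}$$

We say that a description *has Lagrange-type duality* if (4) holds for all such $f_0,g_0$, with every maximum attained. Our lower bounds assume only this conclusion of Theorem 1.

**Theorem 2** *For all $n\ge2$ and $m\ge1$, there is a compact set $S\subseteq\mathbb{R}^n$ which has a qualified description by $m$ inequalities, and such that every description of $S$ with Lagrange-type duality has at least $m$ inequalities. In particular, $q(S)=m$.*

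For $m\ge2$, this set has infinitely many cusps. If the dimension may grow with $m$, there is a semialgebraic example.

**Theorem 3** *Let*

$$Q_n=\{x\in\mathbb{R}^n\mid 0\le x_1\le1,\ \ 0\le x_{j+1}\le x_j^2\ \ (j=1,\dots,n-1)\}.$$

*Then $q(Q_n)=n$, and no description of $Q_n$ by fewer than $n$ inequalities has Lagrange-type duality.*

The next theorem gives two situations in which the constraints can be merged.

**Theorem 4**

(i) *If $S\subseteq\mathbb{R}^n$ has a strictly qualified description, then it has a strictly qualified description by one inequality.*

(ii) *A nonempty closed set $S\subseteq\mathbb{R}$ has a description with Lagrange-type duality if and only if its boundary has no accumulation point. In this case $q(S)=1$.*

**Remark 1** The hypothesis of [4, Theorem 4] says that the system obtained by merging the constraints indexed by a set $I$, as in (2), is qualified. For the systems of Theorems 2 and 3, it therefore fails whenever $|I|\ge2$. Changing the decompositions, the constraint functions or the rule for merging cannot give a shorter qualified system.

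We need four lemmas. The first two are standard facts of convex programming in a form suited to our use. The third is the source of the lower bounds.

**Lemma 1** *Let $h_1,\dots,h_m$ and $c_1,\dots,c_p$ be real-valued convex functions on $\mathbb{R}^n$ such that each $c_l$ is a minorant of some $h_i$. Suppose that the systems $\{h_i\le0\}$ and $\{c_l\le0\}$ have the same solution set, and that all non-affine $c_l$ are negative at some point of this set. Then $\{h_i\le0\}$ has FM.*

In particular, strictly qualified descriptions are qualified.

**Lemma 2** *Suppose that a description has Lagrange-type duality. Let $\hat x\in S$ and $y\in\prod_i\partial g_i(\hat x)$. Then every $v\in N_{S(y)}(\hat x)$ has the form*

$$v=\sum_{i\in I(\hat x)}\lambda_i(v_i-y_i),\qquad\lambda_i\ge0,\quad v_i\in\partial f_i(\hat x). \tag{5}$$

**Lemma 3** *Suppose that a description has Lagrange-type duality. Let $\hat x\in S$, let $L\neq\{0\}$ be a linear subspace, and let $U$ be a nonempty relatively open subset of $L$ with*

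$$U\subseteq T_S(\hat x)\subseteq L.$$

*For every $u\notin L$, there are $d\in U$, $i\in I(\hat x)$ and $\varepsilon>0$ such that, for each $t\in(0,\varepsilon]$, the function $s\mapsto\varphi_i(\hat x+td+su)$ is strictly increasing on $[0,\varepsilon t]$.*

In the last lemma and in the proof of Theorem 2, points of $\mathbb{R}\times\mathbb{R}^{n-1}$ are written $x=(t,z)$ and $a=(t_a,z_a)$.

**Lemma 4** *Let $K\subseteq\mathbb{R}\times\mathbb{R}^{n-1}$ be a compact set on which $a\mapsto z_a$ is injective, and let $K'\subseteq K$ be countable and compact. Then there is a strictly convex $C^1$ function $\gamma:\mathbb{R}\to\mathbb{R}$ such that*

$$|\gamma'(t_a)-\gamma'(t_b)|\le\tfrac14|z_a-z_b|^2\qquad(a\in K,\ b\in K').$$

We begin with Theorem 3, where the counting argument is simplest.

*Proof of Theorem 3* Put $f_1(x)=\max\{x_1-1,-x_1,\dots,-x_n\}$ and $g_1=0$. For $1\le j<n$, put $f_{j+1}(x)=x_{j+1}$ and $g_{j+1}(x)=x_j^2$. This describes $Q_n$. In every linearization each $h_i$ is a maximum of finitely many affine functions, so the description is qualified by Lemma 1.

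Now take any description of $Q_n$ with Lagrange-type duality. Let $E_0=\{0\}$, and for $1\le k<n$ let

$$E_k=\{x\mid 0<x_1<1,\ \ 0<x_{j+1}<x_j^2\ (j<k),\ \ x_{k+1}=\dots=x_n=0\}.$$

We show by downward induction that $|I(x)|\ge n-k$ on $E_k$. For $k=n-1$ this holds because $E_{n-1}$ consists of boundary points.

Let $k\le n-2$ and $\hat x\in E_k$. Denote the standard basis by $(e_j)$, and put

$$L=\operatorname{span}\{e_1,\dots,e_{k+1}\},\qquad U=\{d\in L\mid d_{k+1}>0\}.$$

For $x\in Q_n$ and $j\ge k+2$ we have $0\le x_j\le x_{k+1}^2\le|x-\hat x|^2$, so $T_{Q_n}(\hat x)\subseteq L$. If $d\in U$, then $\hat x+td\in E_{k+1}$ for small $t>0$, so $U\subseteq T_{Q_n}(\hat x)$.

Apply Lemma 3 with $u=e_{k+2}$, and fix a small $t>0$. The point $\hat x+td+su$ belongs to $Q_n$ for small $s>0$, and hence

$$\varphi_i(\hat x+td)<\varphi_i(\hat x+td+su)\le0 .$$

Thus $I(\hat x+td)\subseteq I(\hat x)\setminus\{i\}$, which completes the induction. In particular $|I(0)|\ge n$. □

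*Proof of Theorem 2* Let $B$ be the open unit ball, let $e=(1,0)$, and fix a unit vector $u\perp e$.

*Step 1: the holes.* For $j=m,m-1,\dots,1$ we shall choose a countable set $A_j$, a strictly convex $C^1$ function $\gamma_j:\mathbb{R}\to\mathbb{R}$, and numbers $r_a>0$ for $a\in A_j$. Given these, put

$$g_j(x)=\gamma_j(t)+|z|^2,\qquad \ell_{j,a}(x)=g_j(a)+\langle\nabla g_j(a),x-a\rangle,$$

$$\Delta_j(t,t')=\gamma_j(t)-\gamma_j(t')-\gamma_j'(t')(t-t').$$

For $a\in A_j$, define

$$\psi_a(x)=r_a|z-z_a|+\ell_{j,a}(x)-g_j(x)=r_a|z-z_a|-|z-z_a|^2-\Delta_j(t,t_a)$$

and $H_a=\{\psi_a\ge0\}$. Note that $\psi_a(a)=\psi_a(a+r_au)=0$. On $H_a$ we have $|z-z_a|\le r_a$ and $\Delta_j(t,t_a)\le r_a^2/4$. So $H_a$ is compact and shrinks to $\{a\}$ as $r_a\downarrow0$. For $n=2$ it consists of two convex sets touching at $a$.

Write $K_j=A_j\cup\dots\cup A_m$ and $K_{m+1}=\emptyset$. We require the following.

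- (a) $K_j$ is compact, $a\mapsto z_a$ is injective on $K_j$, $A_j\cap K_{j+1}=\emptyset$, and all accumulation points of $K_j$ lie in $K_{j+1}$.
- (b) The sets $H_a$, $a\in K_j$, are pairwise disjoint subsets of $B$. For each $\varepsilon>0$, only finitely many have diameter greater than $\varepsilon$.
- (c) If $j<m$ and $b\in A_{j+1}$, then $A_j$ contains a sequence $b+t_le+s_lu$ with $t_l\downarrow0$ and $0<s_l\le t_l/l$.
- (d) If $a\in A_j$ and $b\in K_{j+1}$, then $r_a\le\frac12|z_a-z_b|$ and $|\gamma_j'(t_a)-\gamma_j'(t_b)|\le\frac14|z_a-z_b|^2$.

Start with $A_m=\{0\}$, $\gamma_m(t)=t^2$ and $r_0=1/2$. Suppose that the choices have been made down to $j+1$. By (a) and (b), the set $M=\bigcup_{a\in K_{j+1}}H_a$ is compact, and each $b\in A_{j+1}$ has a neighborhood meeting none of these $H_a$ except $H_b$. Since $\psi_b(b+te)<0$ for $t\ne0$, the point $b+te$ lies in the open set $B\setminus M$ for small $t>0$.

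We can therefore choose the sequences in (c) inside $B\setminus M$. Choose their terms one at a time. Each $s_l$ may be taken from an interval, so we can keep all $z$-coordinates distinct from one another and from those of $K_{j+1}$. Enumerate $A_{j+1}$, and keep the sequence for its $\nu$-th point within distance $1/\nu$ of that point. Let $A_j$ consist of all the terms. Only finitely many are farther than a given $\varepsilon>0$ from $K_{j+1}$, so (a) holds.

Take $\gamma_j$ from Lemma 4 with $K=K_j$ and $K'=K_{j+1}$. Each $a\in A_j$ has positive distance $\delta_a$ from $(K_j\setminus\{a\})\cup M\cup(\mathbb{R}^n\setminus B)$. Also $\min_{b\in K_{j+1}}|z_a-z_b|>0$. Choose $r_a$ so small that (d) holds and $H_a$ lies within distance $\delta_a/3$ of $a$. Then (b) holds too.

*Step 2: the description.* Define

$$\varphi_j=\sup_{a\in A_j}\psi_a\quad(j<m),\qquad\varphi_m=\max\{\psi_0,\ |x|^2-1\},\qquad f_j=g_j+\varphi_j .$$

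Each $f_j$ is a supremum of convex functions. It is finite because the points $a$ and the numbers $r_a$ are bounded. The solution set is the compact set

$$S=\operatorname{cl}B\setminus\bigcup_{a\in K_1}\{\psi_a>0\}.$$

By (b), $S$ contains every zero of every $\psi_a$. We also have

$$\sup\{\psi_a(x)\mid a\in A_j,\ x\notin H_a\}<0\qquad\text{if }x\notin K_{j+1}. \tag{6}$$

Indeed, any sequence of distinct points $a\in A_j$ has a subsequence converging to some $b\in K_{j+1}$. Along it $r_a\to0$ by (d), so $\psi_a(x)\to\ell_{j,b}(x)-g_j(x)<0$.

*Step 3: the description is qualified.* Each $g_j$ is differentiable, so there is one linearization at each $\hat x\in S$.

First let $\hat x\notin K_1$. If $\hat x$ lies in no $H_a$ and $|\hat x|<1$, then $\hat x$ is a Slater point by (6). Otherwise it lies in exactly one $H_a$, or on the unit sphere. The supremum of any nonempty subfamily of $(\psi_a)_{a\in A_j}$ is a finite convex function minus $g_j$, and so is continuous. Hence (6) shows that exactly one $\varphi_j$ vanishes at $\hat x$, and that near $\hat x$ it equals $\psi_a$ or $|x|^2-1$.

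This function has a nonzero gradient at $\hat x$. For $\psi_a$, note that a zero other than $a$ has $z\ne z_a$, so $\psi_a$ is differentiable there. The gradient vanishes only where $t=t_a$ and $|z-z_a|=r_a/2$, and there $\psi_a>0$. Since $\nabla h_j(\hat x)=\nabla\varphi_j(\hat x)$, a short step against this gradient gives a Slater point. Thus FM holds.

Next let $\hat x=b\in A_k$, so that $h_j=f_j-\ell_{j,b}$. By (b) and (6), we have $h_j(b)<0$ for $j>k$, and

$$h_k=\max\{r_b|z-z_b|,\ \tilde h\},$$

where $\tilde h$ is a real-valued convex function with $\tilde h(b)<0$. Thus $\{h_j\le0,\ j\ge k\}$ is equivalent to

$$\pm r_b(z-z_b)_l\le0\ \ (l=1,\dots,n-1),\qquad\tilde h\le0,\qquad h_j\le0\ \ (j>k). \tag{7}$$

We claim that (7) also implies the inequalities with $j<k$. A solution $x$ of (7) has $z=z_b$. It has $|x|\le1$ because $h_m\ge|x|^2-1$, so $|t-t_b|\le2$. For $j<k$ and $a\in A_j$, property (d) gives

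$$\begin{aligned}
r_a|z_b-z_a|+\ell_{j,a}(x)-\ell_{j,b}(x)
&=r_a|z_b-z_a|-|z_b-z_a|^2-\Delta_j(t_b,t_a)\\
&\qquad+\big(\gamma_j'(t_a)-\gamma_j'(t_b)\big)(t-t_b)\\
&\le\big(\tfrac12-1+\tfrac12\big)|z_b-z_a|^2=0 .
\end{aligned}$$

Taking the supremum over $a$ yields $h_j(x)\le0$, as claimed. Lemma 1, applied to the functions in (7) and the point $b$, now gives FM.

*Step 4: the lower bound.* Let $\{\tilde\varphi_i\le0\}$ be any description of $S$ with Lagrange-type duality, and let $\tilde I(x)$ be its active sets. We prove by induction that $|\tilde I(b)|\ge k$ for $b\in A_k$. Since $\psi_b(b+su)>0$ for small $s>0$, each such $b$ is a boundary point. This settles $k=1$.

Let $k\ge2$ and $b\in A_k$. For $x\in S$,

$$r_b|z-z_b|\le g_k(x)-\ell_{k,b}(x)=o(|x-b|),$$

so $T_S(b)\subseteq\mathbb{R}e$. The points $a_l=b+t_le+s_lu\in A_{k-1}$ from (c) show that $e\in T_S(b)$. Apply Lemma 3 with $L=\mathbb{R}e$ and $U=\{te\mid t>0\}$, and let $i\in\tilde I(b)$ be the resulting index.

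By (d), $r_{a_l}\le s_l/2$, so $(s_l+r_{a_l})/t_l\to0$. For large $l$, the segment from $a_l$ to $a_l+r_{a_l}u$ therefore lies in the region covered by Lemma 3. Its upper endpoint is a zero of $\psi_{a_l}$ and so belongs to $S$. Hence

$$\tilde\varphi_i(a_l)<\tilde\varphi_i(a_l+r_{a_l}u)\le0 .$$

For large $l$ we obtain $\tilde I(a_l)\subseteq\tilde I(b)\setminus\{i\}$, and so $|\tilde I(b)|\ge k$. In particular $|\tilde I(0)|\ge m$. □

The next proof has two classical ingredients: DC functions can be glued [8], and they obey an implicit function theorem [9]. We give direct arguments because we must also control the decomposition.

*Proof of Theorem 4* (i) Put $\varphi=\max_i\varphi_i$ and $Z=\{\varphi=0\}$.

*Step 1: a transversal vector field.* For $\hat x\in Z$, the compact convex set

$$W(\hat x)=\operatorname{co}\bigcup_{i\in I(\hat x)}\big(\partial f_i(\hat x)-\partial g_i(\hat x)\big)$$

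does not contain $0$. Otherwise some convex combination $\sum\lambda_i(v_i-y_i)$, with $v_i\in\partial f_i(\hat x)$ and $y_i\in\partial g_i(\hat x)$, would vanish. A linearization using these $y_i$ would satisfy $\sum\lambda_ih_i\ge0$ everywhere and so have no Slater point.

Hence some vector has negative inner product with all of $W(\hat x)$. By upper semicontinuity of the subdifferentials, it also works at nearby points of $Z$. A partition of unity gives a smooth vector field $X$ with $\langle w,X(x)\rangle<0$ for all $x\in Z$ and $w\in W(x)$.

*Step 2: local descriptions.* Near $\hat x\in Z$, choose smooth coordinates $(\xi,s)\in\mathbb{R}^{n-1}\times\mathbb{R}$, centered at $\hat x$, in which $X=\partial/\partial s$. Let $i\in I(\hat x)$. In these coordinates $f_i$ and $g_i$ are locally semiconvex. At the origin, the right $s$-derivative of $f_i$ is less than the left $s$-derivative of $g_i$.

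Add the same suitable quadratic polynomial to both. We obtain convex functions $p_1,p_2$ on a small set $V\times[-\eta,\eta]$, with $V$ an open ball, and a number $\kappa>0$, such that $p_1+\kappa s$ is strictly decreasing in $s$ and $p_2$ is strictly increasing in $s$. After shrinking $V$, the function $\varphi_i(\xi,\cdot)=(p_1-p_2)(\xi,\cdot)$ has exactly one zero $\sigma_i(\xi)\in(-\eta,\eta)$ for each $\xi\in V$.

Both $\max\{p_1,p_2\}$ and $\max\{p_1,p_2\}+\kappa s$ attain their minimum in $s$ at $\sigma_i(\xi)$. Therefore

$$\kappa\sigma_i(\xi)=\min_{|s|\le\eta}\big(\max\{p_1,p_2\}+\kappa s\big)-\min_{|s|\le\eta}\max\{p_1,p_2\},$$

which is a difference of convex functions of $\xi$. We may use the same $V$ and $\eta$ for all $i\in I(\hat x)$, and assume that the other $\varphi_i$ are negative there. By (2), $\max_i\sigma_i=\alpha-\beta$ with $\alpha,\beta$ convex.

On a neighborhood of $\hat x$, put $P=\alpha(\xi)-s$ and $R=\beta(\xi)$. These functions are locally semiconvex in the original variables, and $P-R$ has the same sign as $\varphi$. They have two-sided derivatives in the direction $X$, namely $XP=-1$ and $XR=0$.

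*Step 3: gluing.* Cover $\mathbb{R}^n$ by these neighborhoods and the sets $\{\varphi>0\}$ and $\{\varphi<0\}$. On the last two sets use $(P,R)=(1,0)$ and $(0,1)$, respectively. Take a subordinate, locally finite, smooth partition of unity $(\chi_k)$ with compact supports, and let $(P_k,R_k)$ be the corresponding pairs.

The sums $\sum\chi_kP_k$ and $\sum\chi_kR_k$ are locally semiconvex. Thus

$$f=\sum_k\chi_kP_k+\omega(|x|^2),\qquad g=\sum_k\chi_kR_k+\omega(|x|^2)$$

are convex if $\omega$ is smooth and convex and $\omega'$ is positive and grows fast enough. The function $f-g$ has the same sign as $\varphi$, so $f-g\le0$ describes $S$.

A point of $S\setminus Z$ is a Slater point for each of its own linearizations. At $\hat x\in Z$, only the neighborhoods from Step 2 contribute. So $f$ and $g$ have two-sided derivatives in the direction $X(\hat x)$, and at this point

$$Xf-Xg=-\sum_k\chi_k+\sum_k(P_k-R_k)X\chi_k=-1 .$$

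Every $y\in\partial g(\hat x)$ satisfies $\langle y,X(\hat x)\rangle=Xg(\hat x)$. The linearized function therefore has derivative $-1$ in the direction $X(\hat x)$, and takes a negative value.

(ii) Take a description with Lagrange-type duality, and let $\hat x$ be a limit of points of $S$ lying to its right. Choose $y_i=g_i'(\hat x;1)$. By (3) and (5), $1\notin N_{S(y)}(\hat x)$. Thus $S(y)$, and hence $S$, contains some $[\hat x,\hat x+\delta]$ with $\delta>0$. So boundary points cannot accumulate from the right, and likewise not from the left.

Conversely, suppose that the boundary has no accumulation point. The distance to $S$ is then piecewise affine with locally finitely many break points. Separating the upward and downward jumps of its slope, write it as $f-g$ with $f,g$ convex and piecewise affine in the same sense. In any linearization, each finite endpoint of the interval $\{h\le0\}$ is cut out by the affine piece of $h$ adjacent to it on the outside. These pieces are minorants of $h$, so Lemma 1 gives FM. Hence $q(S)=1$, and Theorem 1 gives the duality. □

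The following example shows that formula (2) cannot replace the construction in Theorem 4(i).

**Example 1** On $\mathbb{R}$, let $f_1(x)=x$, $g_1=0$, $f_2=-1$ and $g_2(x)=|x|+x^2$. This is a strictly qualified description of $(-\infty,0]$. Formula (2) gives $F(x)=x+|x|+x^2$ and $G=g_2$. The linearization at $0$ with $y=0$ is $F\le0$, whose solution set is $\{0\}$. Since $\partial F(0)=[0,2]$, the normal vector $-1$ has no representation (5). So the merged description does not have Lagrange-type duality.

There are also simple sets for which no number of inequalities is enough.

**Example 2** Let $S\subseteq\mathbb{R}^2$ be a circle, and let $d\ne0$ be tangent to it at $\hat x$. In any description, choose $y_i\in\partial g_i(\hat x)$ with $\langle y_i,d\rangle=g_i'(\hat x;d)$. By (3), every vector of the form (5) satisfies $\langle v,d\rangle\le0$. But the convex set $S(y)$ equals $\{\hat x\}$, so $d$ itself is normal to it. By Lemma 2, $q(S)=+\infty$.

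## 4 Conclusions

We determined the finite values of $q$ in each dimension: only $1$ occurs on the line, and every positive integer occurs for compact sets in $\mathbb{R}^n$ when $n\ge2$. Thus the loss of the constraint qualification observed in [4] can be forced by the feasible set itself. If all linearizations satisfy Slater's condition, the loss can always be avoided.

The lower bounds concern real-valued descriptions without auxiliary variables, and the duality (4) with multipliers for all $y\in D$. We have not decided whether a semialgebraic set $S\subseteq\mathbb{R}^n$ can satisfy $n<q(S)<+\infty$.

## Appendix

*Proof of Lemma 1* Let $C$ be the solution set. The epigraph of the conjugate of a sum of real-valued convex functions is the sum of the epigraphs of their conjugates. Hence the cone (1) consists of the pairs $(v,\alpha)$ such that $\langle v,\cdot\rangle-\alpha\le\sum\lambda_ih_i$ for some $\lambda_i\ge0$. It is contained in the closed set

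$$\{(v,\alpha)\mid\langle v,x\rangle\le\alpha\ \text{ for all }x\in C\}.$$

Conversely, for a pair in this set, [7, Theorem 28.2] gives $\mu_l\ge0$ with $\langle v,\cdot\rangle-\alpha\le\sum\mu_lc_l$. Replacing each $c_l$ by an $h_i$ above it shows that the pair belongs to (1). So (1) is closed. □

*Proof of Lemma 2* Take $f_0(x)=\frac12|x-\hat x-v|^2$ and $g_0=0$. Then $\hat x$ minimizes $f_0$ over $S(y)$. The function

$$V(\eta)=\inf\{f_0(x)\mid h_i(x)\le\eta_i,\ i=1,\dots,m\}$$

is proper and convex, and it is lower semicontinuous because $f_0$ is coercive. Hence

$$f_0(\hat x)=V(0)=V^{**}(0)=\sup_{\lambda\ge0}\inf_x\Big\{f_0(x)+\sum_i\lambda_ih_i(x)\Big\}.$$

By assumption some $\lambda$ attains the supremum. It follows that $\lambda_ih_i(\hat x)=0$ for all $i$, and that $\hat x$ minimizes $f_0+\sum\lambda_ih_i$. Since $\nabla f_0(\hat x)=-v$, the sum rule gives (5). □

*Proof of Lemma 3* We may assume $\hat x=0$. Put $G_i=g_i'(0;\cdot)$. Convex functions are differentiable almost everywhere, so there is $d\in U\setminus\{0\}$ at which all the restrictions $G_i|_L$ are differentiable. For each $i$, choose $y_i$ maximizing $\langle\cdot,u\rangle$ over the nonempty compact set

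$$\{w\in\partial g_i(0)\mid\langle w,d\rangle=G_i(d)\}.$$

Let $C=S(y)$. It is convex and $0\in C\subseteq S$, so $C\subseteq T_S(0)\subseteq L$.

Let $v\in N_C(0)$ be written as in (5). We claim that

$$\langle v,d\rangle\ge0\quad\Longrightarrow\quad v_i-y_i\in L^\perp\ \text{ whenever }\lambda_i>0. \tag{8}$$

By (3), $\langle v_i,\cdot\rangle\le G_i$ on $U$. In particular $\langle v_i-y_i,d\rangle\le0$. If $\langle v,d\rangle\ge0$, then equality holds whenever $\lambda_i>0$. For such $i$, both $\langle v_i,\cdot\rangle$ and $\langle y_i,\cdot\rangle$ lie below $G_i$ on $U$ and touch it at $d$. On $L$, both therefore equal the derivative of $G_i|_L$ at $d$. This proves (8).

Next we show that $C$ contains a segment in the direction $d$. Otherwise $C$ and $\{td\mid t>0\}$ are disjoint convex subsets of $L$. Separation in $L$ gives a nonzero $v\in L$ with $\langle v,x\rangle\le t\langle v,d\rangle$ for all $x\in C$ and $t>0$. Then $v\in N_C(0)$ and $\langle v,d\rangle\ge0$. By (8), $v\in L^\perp$, a contradiction. So there is $\delta>0$ with $td\in C$ for $0\le t\le\delta$.

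Now let $v$ be the orthogonal projection of $u$ onto $L^\perp$. Then $v\in N_C(0)$, $\langle v,d\rangle=0$ and $\langle v,u\rangle>0$. By (5) and (8), there are $i\in I(0)$ and $v_i\in\partial f_i(0)$ with

$$v_i-y_i\in L^\perp,\qquad c:=\langle v_i-y_i,u\rangle>0 .$$

For $0\le t\le\delta$, the inclusion $td\in C$ gives

$$f_i(td)\le g_i(0)+\langle y_i,td\rangle=f_i(0)+\langle v_i,td\rangle .$$

The reverse inequality holds since $v_i\in\partial f_i(0)$, so $v_i\in\partial f_i(td)$. By convexity,

$$f_i'(td+su;u)\ge\langle y_i,u\rangle+c\qquad(0\le t\le\delta,\ s\ge0). \tag{9}$$

Finally, there is $\varepsilon\in(0,\delta]$ such that

$$g_i'(td+su;u)\le\langle y_i,u\rangle+c/2\qquad(0<t\le\varepsilon,\ 0\le s\le\varepsilon t). \tag{10}$$

If not, there are $t_k\downarrow0$, $s_k\ge0$ with $s_k/t_k\to0$, and $w_k\in\partial g_i(t_kd+s_ku)$ with $\langle w_k-y_i,u\rangle>c/2$. A subsequence of $(w_k)$ converges to some $w\in\partial g_i(0)$. Monotonicity of $\partial g_i$ gives $\langle w_k-y_i,d+(s_k/t_k)u\rangle\ge0$, so $\langle w,d\rangle=G_i(d)$. Since $\langle w-y_i,u\rangle\ge c/2$, this contradicts the choice of $y_i$.

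By (9) and (10), the Lipschitz function $s\mapsto\varphi_i(td+su)$ has right derivative at least $c/2$ on $[0,\varepsilon t]$. Hence it is strictly increasing there. □

*Proof of Lemma 4* The set $T=\{t_b\mid b\in K'\}$ is countable and compact. Write $\mathbb{R}\setminus T$ as a union of compact intervals $J_1,J_2,\dots$ of positive length.

For each $k$, consider the pairs $(a,b)\in K\times K'$ for which the closed interval between $t_a$ and $t_b$ meets $J_k$. They form a compact set. On it $a\ne b$, because $t_b\notin J_k$, and hence $z_a\ne z_b$. So there is $\mu_k\in(0,1]$ with $\mu_k\le\frac14|z_a-z_b|^2$ for all these pairs.

Let $\gamma$ be a primitive of

$$\gamma'(t)=\sum_{k=1}^\infty2^{-k}\mu_k\,\frac{\operatorname{length}(J_k\cap(-\infty,t])}{\operatorname{length}(J_k)} .$$

The series converges uniformly, so $\gamma'$ is continuous. It is strictly increasing because the $J_k$ cover all but countably many points. The $k$-th term contributes to $|\gamma'(t_a)-\gamma'(t_b)|$ only if $J_k$ meets the interval between $t_a$ and $t_b$, and then by at most $2^{-k}\cdot\frac14|z_a-z_b|^2$. Summing over $k$ proves the estimate. □
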